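# Fractional Powers of Monotone Vector Fields in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Fractional powers $A^s$, $0<s<1$, are constructed for every monotone vector field $A$ on a Hadamard space which has a singularity and everywhere defined resolvents. They arise from a second order evolution equation, which is solved with no smoothness or compactness assumption on the space. The vector field $A^s$ is again monotone, has everywhere defined resolvents, and has the same singularities as $A$. Its generalized domain is estimated by means of the Yosida approximation of $A$: it contains the interpolation class $\mathcal B_{s,2/(1+s)}$ and is contained in $\mathcal B_{s,2/s}$, with constants that depend only on $s$. Both exponents are optimal, already for maximal monotone operators on $\ell^2$. In particular, the identity $\mathcal D(A^s)=\mathcal B_{s,2}$ of the linear theory can fail in either direction.

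**Keywords** Hadamard space · Monotone vector field · Resolvent · Yosida approximation · Fractional power · Second order evolution equation

**Mathematics Subject Classifications (2020)** 47H05 · 34G25 · 53C23 · 46B70

## 1 Introduction

The square root of a nonlinear monotone operator was constructed by Barbu [4] and H. Brezis [7], who read it off from the bounded solutions of a second order evolution equation. Poffald and Reich [22] carried the method over to a class of Banach spaces. Other powers were studied by Alaarabiou [1] and by Hauer, He and Liu [12]. For linear operators this is the extension technique of [9, 25].

Let $A$ be a maximal monotone operator on a Hilbert space with $A^{-1}(0)\ne\emptyset$. Let $0<s<1$ and $\theta=(1-s)/s$. For $x\in\overline{\mathcal D(A)}$, the problem

$$u''(z)\in\theta z^{\theta-1}A(u(z))\quad(z>0),\qquad u(0)=x, \tag{1}$$

has a unique bounded solution, and $A^s$ is, up to a constant factor, a maximal monotone extension of the mapping $x\mapsto -u'(0)$.

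A basic question about $A^s$ is to find its domain. The natural scale consists of the interpolation classes $\mathcal B_{s,q}$ of D. Brézis [6]. They are defined, in terms of the Yosida approximation $A_\lambda$, by the finiteness of

$$[x]_{s,q}:=\Big(\int_0^\infty\big(\lambda^{1-s}\|A_\lambda x\|\big)^q\,\frac{d\lambda}{\lambda}\Big)^{1/q},\qquad 1\le q<\infty. \tag{2}$$

If $A$ is linear, then $\mathcal D(A^s)=\mathcal B_{s,2}$ by the work of Kato [14] and Lions [19]. If $A$ is the subdifferential of a convex function $f$, then $\mathcal D(A^{1/2})=\mathcal D(f)=\mathcal B_{1/2,2}$; see [6, 7]. We know of no counterpart of these identities for general monotone operators.

Beyond linear spaces, monotone vector fields were defined by Németh [21]. Their resolvents and Yosida approximations were studied by Iwamiya and Okochi [13] on Hilbert manifolds and by Li, López, Martín-Márquez and Wang [17] on Hadamard manifolds. Chaipunya, Kohsaka and Kumam [10] extended this theory to Hadamard spaces. These works concern stationary problems and first order equations. Related second order equations in metric spaces occur in the elliptic regularization of gradient flows [18, 24], where they are solved by minimizing a functional. No such functional is available for a general monotone vector field.

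The aim of this paper is to construct $A^s$ and to determine where its domain lies in the scale (2). Let $A$ be a monotone vector field on an arbitrary Hadamard space, with a singularity and with everywhere defined resolvents. We prove that (1), in a suitable integral form, has a unique bounded solution, and that it defines a vector field $A^s$ with the same three properties. The main result is the estimate

$$C^{-1}\,[x]_{s,\,2/s}\ \le\ |A^sx|\ \le\ C\,[x]_{s,\,2/(1+s)}, \tag{3}$$

where $C$ depends only on $s$. Here $|A^sx|$ is the supremum of the norms of the Yosida approximations of $A^s$ at $x$. In Hilbert spaces and Hadamard manifolds it is the least norm of an element of $A^s(x)$. We also prove that neither exponent can be improved in $\ell^2$. For the square root the optimal exponents are thus $4$ and $4/3$. To our knowledge, (3) and its optimality are new even in Hilbert spaces.

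Several ideas come from earlier work. Solutions are defined by testing against the graph of $A$, as Bénilan [5] did for first order equations. Our difference scheme is a geodesic version of the one solved in Banach spaces by Reich and Shafrir [23]. Its main estimate is a discrete metric form of the inequality $(\|u'\|^2)''\ge2\|u''\|^2$ used in [7]. Two solutions are compared through a quadrilateral inequality, as in the theory of harmonic maps [15].

The paper is arranged as follows. Section 2 contains the background on Hadamard spaces and resolvents. The difference scheme is analyzed in Section 3. In Section 4 we prove its convergence and define the fractional powers. Section 5 contains the proof of (3) and of its optimality, and closes with the case of a convex function.

## 2 Preliminaries

The geometric facts recalled here can be found in [3, 8]. Throughout, $X$ is a *Hadamard space*, that is, a complete geodesic metric space in which every constant speed geodesic $\gamma:[0,1]\to X$ satisfies

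$$d^2(\gamma(t),y)\le(1-t)d^2(\gamma(0),y)+t\,d^2(\gamma(1),y)-t(1-t)d^2(\gamma(0),\gamma(1)) \tag{4}$$

for all $y\in X$ and $t\in[0,1]$. Hilbert spaces and Hadamard manifolds are examples. The latter are always finite dimensional in this paper. The distance between two geodesics is a convex function of the parameter, and any four points satisfy

$$d^2(x,y')+d^2(x',y)\le d^2(x,y)+d^2(x',y')+d^2(x,x')+d^2(y,y'). \tag{5}$$

The tangent cone $T_xX$ is the Euclidean cone over the space of directions at $x$. For $\xi,\eta\in T_xX$ we write $\langle\xi,\eta\rangle=\|\xi\|\|\eta\|\cos\angle(\xi,\eta)$. The initial velocity of the geodesic $[0,1]\to X$ from $x$ to $y$ is denoted by $\log_xy$. On a manifold it is $\exp_x^{-1}y$. We have

$$2\langle\log_xp,\log_xy\rangle\ge d^2(x,p)+d^2(x,y)-d^2(p,y), \tag{6}$$

$$|\langle\xi,\log_xy\rangle-\langle\xi,\log_xy'\rangle|\le\|\xi\|\,d(y,y'). \tag{7}$$

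Inequality (7) holds because $\log_x$ is nonexpansive by (6), while $-\langle\xi,\cdot\rangle$ is a Busemann function of $T_xX$ when $\|\xi\|=1$. By the first variation formula, if $\gamma$ is a geodesic issuing from $x\neq y$, the right derivative of $d(\gamma(t),y)$ at $0$ is $-\langle\gamma'(0),\log_xy\rangle/d(x,y)$.

**Definition 1** [10, 17] A *vector field* $A$ assigns to each $x\in X$ a set $A(x)\subseteq T_xX$. Its domain is $\mathcal D(A)=\{x:A(x)\ne\emptyset\}$, and $x$ is a *singularity* if $0\in A(x)$. The vector field is *monotone* if

$$\langle\xi,\log_xy\rangle+\langle\eta,\log_yx\rangle\le0,\qquad\forall\,\xi\in A(x),\ \eta\in A(y).$$

Its *resolvent* of order $\lambda>0$ is $J_\lambda x=\{y:\lambda^{-1}\log_yx\in A(y)\}$.

From now on we make the following assumption.

**(H)** $A$ is monotone, $A^{-1}(0)\ne\emptyset$, and $J_\lambda x\ne\emptyset$ for all $x\in X$ and $\lambda>0$.

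The last condition holds for maximal monotone operators on Hilbert spaces [20] and for maximal monotone vector fields with full domain on Hadamard manifolds [17, Theorem 4]. It also holds for subdifferentials of proper lower semicontinuous convex functions on $X$ [10].

**Proposition 1** [10, Proposition 4.3] *Each $J_\lambda$ is single-valued and nonexpansive, and $\operatorname{Fix}(J_\lambda)=A^{-1}(0)$.*

On a manifold, the Yosida approximation is $A_\lambda x=-\lambda^{-1}\log_xJ_\lambda x$. We need only its norm, so in any Hadamard space we put

$$\|A_\lambda x\|:=\frac{d(x,J_\lambda x)}{\lambda},\qquad |Ax|:=\sup_{\lambda>0}\|A_\lambda x\|\in[0,\infty].$$

We define $[x]_{s,q}$ by (2) and set $\mathcal B_{s,q}=\{x:[x]_{s,q}<\infty\}$. Following Crandall [11], we call $\widehat{\mathcal D}(A)=\{x:|Ax|<\infty\}$ the *generalized domain*.

In Hilbert spaces and Hadamard manifolds, (H) implies that $A$ is maximal monotone. Letting $\lambda\to0$ in $\lambda^{-1}\log_{J_\lambda x}x\in A(J_\lambda x)$ and using Lemma 1(i) below, one then sees that $\widehat{\mathcal D}(A)=\mathcal D(A)$ and $|Ax|=\inf\{\|\xi\|:\xi\in A(x)\}$.

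**Lemma 1** *Let $x,y\in X$ and $r(\lambda)=d(x,J_\lambda x)$.*

(i) *If $\xi\in A(y)$, then $|Ay|\le\|\xi\|$.*

(ii) *$r(\lambda)\le2d(x,y)+\lambda|Ay|$.*

(iii) *$r(\lambda)$ is nondecreasing and $r(\lambda)/\lambda$ is nonincreasing. Hence $r$ is continuous, and it is either positive or identically zero.*

*Proof* Monotonicity at $y$ and $J_\lambda y$ gives $\lambda^{-1}d^2(y,J_\lambda y)\le\|\xi\|\,d(y,J_\lambda y)$, which is (i). Assertion (ii) holds because $J_\lambda$ is nonexpansive.

For (iii), combine monotonicity at $J_\lambda x$ and $J_\nu x$ with (6) and the bound $d(J_\lambda x,J_\nu x)\ge|r(\lambda)-r(\nu)|$. The result is

$$\big(r(\lambda)-r(\nu)\big)\Big(\frac{r(\lambda)}{\lambda}-\frac{r(\nu)}{\nu}\Big)\le0,$$

from which (iii) follows. □

## 3 Second Order Difference Inclusions

We treat more general coefficients than the one in (1), since they are needed to construct the resolvents of $A^s$.

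**Definition 2** A *weight* is a locally integrable function $m$ on $[0,\infty)$ such that, for some $\mu\ge0$, $m=0$ on $[0,\mu)$ and $m>0$ almost everywhere on $(\mu,\infty)$. We write $M(z)=\int_0^zm$.

Fix a weight $m$, a point $x\in X$ and a singularity $o$, and let $R=d(x,o)$. The mesh $h$ runs through the numbers $2^{-n}\mu$ if $\mu>0$, and through the numbers $2^{-n}$ if $\mu=0$, where $n\ge0$. Put

$$z_i=ih,\qquad\varphi_i(z)=\Big(1-\frac{|z-z_i|}{h}\Big)_+,\qquad m_i=\int\varphi_i\,m\quad(i\ge1).$$

Thus $m_i=0$ if $z_i<\mu$, and $m_i>0$ otherwise. We write $\Delta f_i=f_{i+1}-2f_i+f_{i-1}$. With $J_0$ the identity, consider the problem

$$u_0=x,\qquad u_i=J_{hm_i/2}(c_i)\quad(i\ge1), \tag{8}$$

where $c_i$ is the midpoint of $u_{i-1}$ and $u_{i+1}$. In a Hilbert space it reads $\Delta u_i\in hm_iA(u_i)$.

**Lemma 2** *Problem (8) has a unique bounded solution. If $(u_i')$ is the bounded solution with another initial value, then $d(u_i,u_i')$ is convex and nonincreasing in $i$. In particular, $d(u_i,o)\le R$.*

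*Proof* The resolvents are nonexpansive and the distance is convex. Hence the distance between two solutions of the recurrence is a convex sequence. A bounded convex sequence is nonincreasing, and the constant sequence $o$ is a solution. So only existence remains to be proved.

For $K\ge2$, fix $u_0=x$ and $u_K=o$. The right-hand side of (8) defines a self-mapping of $X^{K-1}$. It is a contraction with constant $\cos(\pi/K)$ for the metric $\max_i d(u_i,u_i')/\sin(\pi i/K)$. Let $u^K$ be its fixed point. By convexity, $d(u^K_i,o)\le R$ and $d(u_i^K,u_i^{K'})\le iR/K$ for $i\le K\le K'$. Thus $u^K_i$ converges as $K\to\infty$, and the limit solves (8). □

Let $u^h$ be the piecewise geodesic curve with $u^h(z_i)=u_i$. Define

$$v_i=\frac{d(u_i,u_{i+1})}{h},\qquad a_i=\frac{2}{hm_i}\log_{u_i}c_i\in A(u_i),\qquad h^2E_i=2d^2(u_i,c_i)+\tfrac12d^2(u_{i-1},u_{i+1}),$$

with the convention $a_i=0$ if $m_i=0$. In all cases $d(u_i,c_i)=hm_i\|a_i\|/2$.

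**Lemma 3** *The following assertions hold for all $i\ge1$ and $y\in X$.*

(i) *$\Delta d^2(u_i,y)\ge h^2E_i-2hm_i\langle a_i,\log_{u_i}y\rangle$.*

(ii) *$\max\{v_{i-1}^2,2v_i^2\}\le E_i\le v_{i-1}^2+v_i^2$.*

(iii) *$v_i\le v_{i-1}$ and $v_i\le R/z_i$.*

(iv) *$\sum_{k\ge i}m_k(m_i+\dots+m_k)\|a_k\|^2\le v_{i-1}^2$.*

(v) *If $\mu>0$ or $|Ax|<\infty$, then $v_0$ is bounded independently of $h$.*

*Proof* By (4),

$$d^2(u_{i-1},y)+d^2(u_{i+1},y)\ge2d^2(c_i,y)+\tfrac12d^2(u_{i-1},u_{i+1}).$$

Estimating $d^2(c_i,y)$ by (6) at the point $u_i$ gives (i). Taking $y=u_i$ in the last display gives $E_i\le v_{i-1}^2+v_i^2$. Both $hv_{i-1}$ and $hv_i$ are at most $d(u_i,c_i)+\frac12d(u_{i-1},u_{i+1})$, so $E_i\ge\max\{v_{i-1}^2,v_i^2\}$.

By monotonicity, $\langle a_i,\log_{u_i}o\rangle\le0$. Hence the bounded sequence $d^2(u_i,o)$ has second differences at least $h^2E_i$, and therefore

$$h^2\sum_{i\ge1}iE_i\le R^2. \tag{9}$$

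In particular $v_i\to0$.

Put $\pi_i^\pm=h^{-1}\langle a_i,\log_{u_i}u_{i\pm1}\rangle$. Since $d^2(u_{i-1},u_{i+1})=h^2(2E_i-m_i^2\|a_i\|^2)$, assertion (i) with $y=u_{i\pm1}$ becomes

$$2m_i\pi_i^+\ge2v_i^2+m_i^2\|a_i\|^2-E_i,\qquad2m_i\pi_i^-\ge2v_{i-1}^2+m_i^2\|a_i\|^2-E_i. \tag{10}$$

Consider the indices with $m_i>0$. Adding the two inequalities gives $\pi_i^++\pi_i^-\ge m_i\|a_i\|^2$, while monotonicity gives $\pi_i^++\pi_{i+1}^-\le0$. Thus

$$-\pi_i^+\ge\pi_{i+1}^-\ge-\pi_{i+1}^++m_{i+1}\|a_{i+1}\|^2. \tag{11}$$

Suppose that $\pi_n^+>0$ for some $n$. Then $\pi_i^-<0$ for all $i>n$ by (11). The second inequality in (10) then gives $v_i>v_{i-1}$ for all $i>n$, contradicting $v_i\to0$. Hence $\pi_i^+\le0$ for all $i$, and (11) yields $-\pi_i^+\ge\sum_{k>i}m_k\|a_k\|^2$. Inserting this in the first inequality of (10), we obtain

$$v_{i-1}^2-v_i^2\ \ge\ E_i-2v_i^2\ \ge\ m_i\sum_{k\ge i}m_k\|a_k\|^2. \tag{12}$$

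If $m_i=0$, then $u_i=c_i$ and all three members of (12) vanish.

Inequality (12) completes the proof of (ii) and shows that $(v_i)$ is nonincreasing. Summing it gives (iv). By (9) we now have $i(i+1)h^2v_i^2\le R^2$, which proves (iii).

For (v), if $\mu>0$ then $u^h$ is a geodesic on $[0,\mu]$, so $v_0\le2R/\mu$. If $\mu=0$, then (8) gives $\Delta d(u_i,x)\ge-hm_i|Ax|$. Therefore

$$d(u_{i+1},x)-d(u_i,x)\ge h\big(v_0-M(1)|Ax|\big),\qquad 0\le i<1/h.$$

Summing, we get $v_0\le2R+M(1)|Ax|$. □

## 4 Second Order Evolution Equations and Fractional Powers

The following definition gives a meaning to the inclusion $u''\in mA(u)$. We denote by $|\dot u|$ the metric speed of a curve $u$.

**Definition 3** A *solution* for the weight $m$ is a bounded continuous curve $u:[0,\infty)\to X$ which is locally Lipschitz on $(0,\infty)$, is a constant speed geodesic on $[0,\mu]$, and satisfies

$$\big(\tfrac12d^2(u,y)\big)''\ge|\dot u|^2+m\,\langle\xi,\log_yu\rangle \tag{13}$$

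in the sense of distributions on $(0,\infty)$, for all $y\in\mathcal D(A)$ and $\xi\in A(y)$.

One comparison lemma will give both existence and uniqueness.

**Lemma 4** *Suppose that $u^h$ satisfies $v_0\le L$, and let $0\le\varepsilon<T$ be mesh points. Let $w$ be either*

(a) *a discrete solution $u^k$ with $k<h$ and initial speed at most $L$, or*

(b) *a solution which is $L$-Lipschitz on $[\varepsilon,T]$, in which case we require $\varepsilon>0$.*

*Put $\rho=d^2(u^h,w)$. Then, at every mesh point $z\in[\varepsilon,T]$,*

$$\rho(z)\le\rho(\varepsilon)+\frac zT\,\rho(T)+4TL^2\sqrt{Th}.$$

*Proof* Write $w_i=w(z_i)$ and $\rho_i=\rho(z_i)$. In case (a), let $\mathcal E$ be the measure which gives to each point $jk$ the mass $k^{-1}d^2(w(jk),w(jk+k))$. In case (b), let $\mathcal E=|\dot w|^2dz$. In both cases,

$$d^2(w_i,w_{i+1})\le h\,\mathcal E([z_i,z_{i+1}))\le h^2L^2$$

on the interval under consideration. We claim that, for $\varepsilon<z_i<T$ and $y=u_i$,

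$$\frac1{2h}\Delta d^2(w_i,y)\ge\int\varphi_i\,d\mathcal E+m_i\langle a_i,\log_{u_i}w_i\rangle-hLm_i\|a_i\|. \tag{14}$$

If $m_i=0$, then $w$ is a geodesic on the support of $\varphi_i$, and (14) follows from (4). Let $m_i>0$. In case (b), test (13) with $\varphi_i$, taking $\xi=a_i$, and use (7).

In case (a), Lemma 3(i), (ii) and monotonicity give

$$\frac1{2k}\Delta^{k} d^2(w(jk),y)\ge\mathcal E(\{jk\})+m_j^{k}\langle a_i,\log_yw(jk)\rangle,$$

where the superscripts refer to the mesh $k$. Multiply by $\varphi_i(jk)$ and sum over $j$. Since $\varphi_i=\sum_j\varphi_i(jk)\varphi_j^k$, we have $\sum_j\varphi_i(jk)m_j^k=m_i$. So (7) again gives (14).

Next, apply (5) to the points $u_i,u_{i\pm1},w_i,w_{i\pm1}$. This gives

$$\Delta\rho_i\ge\Delta d^2(u_i,y)\big|_{y=w_i}+\Delta d^2(w_i,y)\big|_{y=u_i}-h^2(v_{i-1}^2+v_i^2)-h\,\mathcal E([z_{i-1},z_{i+1})).$$

We insert Lemma 3(i), (ii) and (14). The terms containing $\langle a_i,\log_{u_i}w_i\rangle$ cancel, and we are left with

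$$\Delta\rho_i\ge-h^2(v_{i-1}^2-v_i^2)-2h^2Lm_i\|a_i\|+2h\int\big(\varphi_i-\tfrac12\mathbf 1_{[z_{i-1},z_{i+1})}\big)\,d\mathcal E. \tag{15}$$

Let $(g_i)$ be the discrete Green function of $-\Delta$ on $[\varepsilon,T]$ with pole at $z$. It satisfies $0\le g_i\le T/h$ and $|g_{i+1}-g_i|\le1$. The amount by which $\rho(z)$ exceeds the linear interpolation of $\rho(\varepsilon)$ and $\rho(T)$ is $-\sum g_i\Delta\rho_i$.

We estimate this sum by (15). The first term telescopes and contributes at most $hTL^2$. By Lemma 3(iv), $\sum m_i^2\|a_i\|^2\le L^2$, so the second term contributes at most $2TL^2\sqrt{Th}$. Finally, on each cell the function $\sum g_i(\varphi_i-\frac12\mathbf 1_{[z_{i-1},z_{i+1})})$ is the linear interpolant of $g$ minus its mean value on that cell. Its modulus is at most $1/2$, so the third term contributes at most $hTL^2$. Since $h\le T$, the lemma follows. □

**Theorem 1** *Assume* (H). *Let $m$ be a weight and $x\in X$, with $x\in\overline{\mathcal D(A)}$ if $\mu=0$. Then there is exactly one solution $u=u_x$ with $u(0)=x$, and $u^h\to u$ locally uniformly on $[0,\infty)$. Moreover, the following assertions hold.*

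(i) *For two such initial values $x$ and $y$, the function $d(u_x,u_y)$ is convex and nonincreasing.*

(ii) *$|\dot u|$ agrees almost everywhere with a nonincreasing function $v$, and $v(z)\le d(x,o)/z$ for every singularity $o$.*

(iii) *For every $\zeta\ge\mu$,*

$$\int_\zeta^\infty m(z)\big(M(z)-M(\zeta)\big)\,|Au(z)|^2\,dz\le v(\zeta+)^2.$$

*Proof* Suppose first that $\mu>0$ or $x\in\mathcal D(A)$. By Lemma 3 the curves $u^h$ have a common Lipschitz constant $L$. Lemma 4(a), with $\varepsilon=0$, gives

$$d^2(u^h(z),u^k(z))\le4R^2z/T+4TL^2\sqrt{Th}$$

for $k<h$ and mesh points $z\le T$. Choosing first $T$ large and then $h$ small, we see that $u^h$ converges locally uniformly. By Lemma 2 the convergence extends to $x\in\overline{\mathcal D(A)}$, and (i) holds for the limits. The limit $u$ is bounded and continuous, and it is a geodesic on $[0,\mu]$.

By Lemma 3(iii) and Helly's theorem, the speeds of $u^h$ converge pointwise on $(0,\infty)$, along a subsequence, to a nonincreasing function $v\le R/z$. Hence $u$ is locally Lipschitz on $(0,\infty)$ and $|\dot u|\le v$. For $\xi\in A(y)$, Lemma 3(i), (ii) and monotonicity give

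$$\frac1{2h}\Delta d^2(u_i,y)\ge hv_i^2+m_i\langle\xi,\log_yu_i\rangle.$$

Multiply by the values at $z_i$ of a nonnegative test function, sum by parts, and let $h\to0$. We obtain (13) with $v^2$ in place of $|\dot u|^2$. Thus $u$ is a solution.

If $|Ay|<\infty$, we may apply this inequality to the vector $\lambda^{-1}\log_{J_\lambda y}y\in A(J_\lambda y)$ and let $\lambda\to0$. The result is

$$\big(\tfrac12d^2(u,y)\big)''\ge v^2-m\,|Ay|\,d(u,y). \tag{16}$$

To prove (iii), fix $\lambda>0$ and $\zeta'>\zeta$, and let $i$ be the first index with $z_{i-1}\ge\zeta'$. In Lemma 3(iv) replace $\|a_k\|$ by $\|A_\lambda u_k\|$, which is not larger by Lemma 1(i). Since $\|A_\lambda\cdot\|$ is continuous, letting $h\to0$ gives

$$\int_{\zeta'}^\infty m\,\big(M-M(\zeta')\big)\,\|A_\lambda u\|^2\,dz\le v(\zeta')^2.$$

Now let $\lambda\to0$ and $\zeta'\to\zeta$, and use monotone convergence.

We turn to (ii). Clearly $|\dot u|=v$ on $(0,\mu)$. By (iii), for almost every $z>\mu$ we have $|Au(z)|<\infty$, the metric speed exists at $z$, and $v$ is continuous at $z$. At such a point, take $y=u(z)$ in (16) and test with the hat function of height $1$ supported on $[z-t,z+t]$. Dividing by $t$, we get

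$$\frac{d^2(u(z+t),u(z))+d^2(u(z-t),u(z))}{2t^2}\ge v(z)^2-o(1)\qquad(t\to0).$$

So $|\dot u|(z)\ge v(z)$, and (ii) is proved.

Finally, let $w$ be any solution with $w(0)=x$. Take $x'=x$ if $\mu>0$, and $x'\in\mathcal D(A)$ if $\mu=0$. Apply Lemma 4(b) to $w$ and the discrete solutions starting at $x'$. Let $h\to0$, then $T\to\infty$, and then $\varepsilon\to0$. This gives $d(u_{x'}(z),w(z))\le d(x',x)$ for all $z$. Letting $x'\to x$, we conclude that $w=u_x$. □

On manifolds, these solutions are the usual ones.

**Proposition 2** *Assume* (H), *and let $\mu=0$. Let $u:[0,\infty)\to X$ be bounded and continuous, with $u(0)\in\overline{\mathcal D(A)}$. If $X$ is a Hadamard manifold, then $u$ is a solution if and only if*

$$u\in W^{2,1}_{\rm loc}(0,\infty)\quad\text{and}\quad\nabla_{u'}u'\in mA(u)\ \text{ almost everywhere.} \tag{17}$$

*If $X$ is a Hilbert space, (17) implies that $u$ is a solution.*

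*Proof* For a curve in $W^{2,1}_{\rm loc}$ with $\nabla_{u'}u'=ma$, we have

$$\big(\tfrac12d^2(u,y)\big)''=\operatorname{Hess}\big(\tfrac12d^2(\cdot,y)\big)(u',u')-m\langle a,\log_uy\rangle. \tag{18}$$

The Hessian term is at least $\|u'\|^2$ by (4). So (17) and monotonicity imply (13).

Conversely, let $u$ be a solution on a Hadamard manifold, so that $u=\lim u^h$. Fix a global chart and a compact interval $I\subset(0,\infty)$. On bounded sets, the midpoint $c$ of two points $p$ and $q$ satisfies $|p+q-2c|\le Cd^2(p,q)$ in coordinates. Hence $|\Delta u_i|/h\le C(m_i\|a_i\|+h)$ for $z_i\in I$.

By Lemma 3(iii), (iv), the sums $\sum_{z_i\in I}m_i\|a_i\|^2$ stay bounded as $h\to0$. By the Cauchy–Schwarz inequality, $u''$ is therefore a measure whose variation on any finite union $U\subset I$ of open intervals is at most $C\big((\int_Um)^{1/2}+|U|\big)$. Thus $u\in W^{2,1}_{\rm loc}$.

Write $\nabla_{u'}u'=ma$. The graph of $A$ is separable, so for almost every $z$ inequality (13) holds at $z$ for all $(y,\xi)$ in the graph. Fix such a $z$ with $m(z)>0$. For $y$ in a bounded set, the Hessian term in (18) is at most $(1+Cd^2(u,y))\|u'\|^2$. Hence

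$$m\big(\langle a,\log_uy\rangle+\langle\xi,\log_yu\rangle\big)\le C\,d^2(u,y)\|u'\|^2.$$

Take $p=\exp_u(\lambda a)$, $y=J_\lambda p$ and $\xi=\lambda^{-1}\log_yp$. The points $y$ stay bounded as $\lambda\to0$, since $d(y,o)\le d(p,o)$. By (6), the left-hand side is at least $m\,d^2(u,y)/\lambda$. For small $\lambda$ this forces $y=u$, and then $a=\xi\in A(u)$. □

We can now define the fractional powers. The idea is that a vector $\xi\in T_xX$ plays the role of $-u_x'(0)$ when $u_x$ can be continued backwards along the geodesic with velocity $\xi$.

**Definition 4** Let $m$ be a weight which is positive almost everywhere on $(0,\infty)$. Given $p\in X$ and $\mu>0$, let $w$ be the solution with $w(0)=p$ for the weight which is $0$ on $[0,\mu)$ and $m(\cdot-\mu)$ on $[\mu,\infty)$. Put $J^{(m)}_\mu p=w(\mu)$, and define

$$A^{(m)}(x)=\big\{\mu^{-1}\log_xp\ :\ \mu>0,\ J_\mu^{(m)}p=x\big\}.$$

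For $0<s<1$, the *fractional power* $A^s$ is the vector field $A^{(m)}$ with $m(z)=\theta z^{\theta-1}$, where $\theta=(1-s)/s$.

**Remark 1** Suppose that $X$ is a Hilbert space or a Hadamard manifold, and that $u_x$ is of class $C^1$ up to $z=0$. Its backward continuation by the tangent geodesic is, after a translation, a solution for the shifted weight. Hence $-u_x'(0)\in A^{(m)}(x)$, in agreement with the classical construction. For self-adjoint linear operators, general weights lead to complete Bernstein functions of the operator [16].

**Theorem 2** *Assume* (H), *and let $m$ be as in Definition 4. Then $A^{(m)}$ satisfies* (H), *its resolvent of order $\mu$ is $J_\mu^{(m)}$, and its singularities are those of $A$. Moreover,*

$$|A^{(m)}x|=\operatorname{Lip}(u_x)\in[0,\infty],\qquad\forall\,x\in\overline{\mathcal D(A)}, \tag{19}$$

*and $|A^{(m)}x|=\infty$ for all other $x$.*

*Proof* Each $J^{(m)}_\mu$ is nonexpansive by Theorem 1(i), and it takes its values in $\overline{\mathcal D(A)}$ by (8). Let $x=J_\mu^{(m)}p$ and $y=J_\nu^{(m)}q$, with $x\ne y$. Let $\gamma:[0,\mu]\to X$ and $\eta:[0,\nu]\to X$ be the geodesics from $x$ to $p$ and from $y$ to $q$.

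If we remove an initial piece of the geodesic part of a solution, we obtain a solution for the correspondingly shifted weight. By uniqueness, $x=J_t^{(m)}\gamma(t)$ and $y=J_t^{(m)}\eta(t)$ for small $t>0$. If $c$ is the midpoint of $x$ and $y$, it follows that

$$d(x,y)\le d(\gamma(t),\eta(t))\le d(\gamma(t),c)+d(c,\eta(t)).$$

The first variation formula now gives $\langle\gamma'(0),\log_xy\rangle+\langle\eta'(0),\log_yx\rangle\le0$. Thus $A^{(m)}$ is monotone. Its resolvent of order $\mu$ contains $J_\mu^{(m)}$ by definition. Resolvents of monotone vector fields are at most single-valued by (6), so the two coincide.

Suppose that $|A^{(m)}x|<\infty$, and let $y=J_\mu^{(m)}x$. Then $y\to x$ as $\mu\to0$, so $x\in\overline{\mathcal D(A)}$. The solution defining $y$ has nonincreasing speed, and its part beyond $\mu$ is a translate of $u_y$. Hence

$$\operatorname{Lip}(u_y)\le d(x,y)/\mu\le|A^{(m)}x|.$$

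Letting $\mu\to0$ gives $\operatorname{Lip}(u_x)\le|A^{(m)}x|$.

Conversely, suppose that $u=u_x$ has Lipschitz constant $\Lambda<\infty$. Fix $\mu>0$ and let $y=J_\mu^{(m)}x$. Translate the solution defining $y$ to a curve $w$ on $[-\mu,\infty)$, so that $w(-\mu)=x$ and $w=u_y$ on $[0,\infty)$.

By Theorem 1(iii), $(M|Au|)^2$ is integrable with respect to $dM/M$. This measure is infinite near $0$, so $M(\varepsilon)|Au(\varepsilon)|\to0$ along some sequence $\varepsilon\to0$. For such $\varepsilon$, put $F=\frac12d^2(w,u(\varepsilon))$. By (16), applied to $w$, the function $F$ has one-sided derivatives and

$$F'_-(0)\le F'_+(\varepsilon)+CM(\varepsilon)|Au(\varepsilon)|,$$

with $C$ independent of $\varepsilon$. By (4),

$$\mu F'_-(0)\ge F(0)-F(-\mu)+\tfrac12d^2(x,y),$$

and the right-hand side tends to $d^2(x,y)$ as $\varepsilon\to0$. For $z>\varepsilon$, Theorem 1(i) gives

$$d(w(z),u(\varepsilon))\le d(w(\varepsilon),u(\varepsilon))+\Lambda(z-\varepsilon).$$

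Hence $F'_+(\varepsilon)\le\Lambda\,d(w(\varepsilon),u(\varepsilon))$. In the limit we get $d^2(x,y)\le\mu\Lambda\,d(x,y)$, which proves (19).

By (19), the singularities of $A^{(m)}$ are the points $x$ for which $u_x$ is constant. This is the case when $0\in A(x)$. Conversely, if $u_x$ is constant, Theorem 1(iii) gives $|Ax|=0$. □

## 5 Domain of the Fractional Powers and Yosida Approximations

In this section $m(z)=\theta z^{\theta-1}$, so that $M(z)=z^\theta$ and $1+\theta=1/s$. The letters $c$ and $C$ denote positive constants depending only on $s$. Given $x\in X$, we write

$$r(\lambda)=d(x,J_\lambda x),\qquad\alpha(\lambda)=\lambda^{-s}r(\lambda).$$

Thus $[x]_{s,q}$ is the norm of $\alpha$ in $L^q(d\lambda/\lambda)$.

**Theorem 3** *Let $X$ be a Hadamard space, let $A$ satisfy* (H), *and let $0<s<1$. There is a constant $C$, depending only on $s$, such that*

$$C^{-1}[x]_{s,\,2/s}\le|A^sx|\le C\,[x]_{s,\,2/(1+s)},\qquad\forall\,x\in X.$$

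*In particular,*

$$\mathcal B_{s,\,2/(1+s)}\subseteq\widehat{\mathcal D}(A^s)\subseteq\mathcal B_{s,\,2/s}.$$

*Proof* All three quantities vanish at a singularity. We may therefore assume that $r>0$.

*The first inequality.* Suppose that $\Lambda=|A^sx|$ is finite. By Theorem 2, $\Lambda>0$ and $u=u_x$ is $\Lambda$-Lipschitz. Theorem 1(iii) gives

$$\theta\int_0^\infty z^{2\theta}|Au(z)|^2\,\frac{dz}{z}\le\Lambda^2. \tag{20}$$

For $z>0$, let $I_z=\{\lambda:4\Lambda z\le r(\lambda)\le8\Lambda z\}$. By Lemma 1(ii), $r(\lambda)\le2\Lambda z+\lambda|Au(z)|$. Hence $\lambda|Au(z)|\ge2\Lambda z$ for $\lambda\in I_z$, and so

$$\int_{I_z}\alpha^{2/s}\,\frac{d\lambda}{\lambda}\le(8\Lambda z)^{2/s}\int_{I_z}\frac{d\lambda}{\lambda^3}\le C\Lambda^{2\theta}z^{2\theta}|Au(z)|^2.$$

Integrate with respect to $dz/z$. For each $\lambda$, the set $\{z:\lambda\in I_z\}$ has measure $\log2$. So Fubini's theorem and (20) yield

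$$[x]_{s,2/s}^{2/s}\le C\Lambda^{2\theta+2}=C\Lambda^{2/s}.$$

*The second inequality.* Let $q=2/(1+s)$ and suppose that $[x]_{s,q}<\infty$. Then $r(0+)=0$, so $x\in\overline{\mathcal D(A)}$. The curve $u^h$ is $v_0$-Lipschitz. By Theorems 1 and 2 it suffices to prove that $v_0\le C[x]_{s,q}$ for every $h$. We may assume that $v_0>0$.

Put $\rho_i=d^2(u_i,x)$. This sequence is bounded and satisfies $\rho_0=0$, $\rho_1=h^2v_0^2$ and $\rho_i\le ih^2\sum_{j<i}v_j^2$. Summation by parts gives

$$\sum_{i\ge1}\frac{\Delta\rho_i}{i}=-\frac32\rho_1+\sum_{i\ge2}\frac{2\rho_i}{(i-1)i(i+1)}\le h^2\sum_{j\ge1}\Big(\frac1j+\frac1{j+1}\Big)v_j^2.$$

By Lemma 3(ii), $E_1\ge\frac14v_0^2+\frac32v_1^2$ and $E_i\ge2v_i^2$. Consequently,

$$\sum_{i\ge1}\frac{h^2E_i-\Delta\rho_i}{i}\ge\frac{h^2v_0^2}{4}. \tag{21}$$

By Lemma 3(i), the numerator in (21) is at most $2hm_i\langle a_i,\log_{u_i}x\rangle$. To estimate it, take any $\lambda>0$ and put $y=J_\lambda x$ and $\xi=\lambda^{-1}\log_yx\in A(y)$. Using (7), monotonicity, and (7) once more, we get

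$$\langle a_i,\log_{u_i}x\rangle\le\|a_i\|\,r(\lambda)-\langle\xi,\log_yu_i\rangle\le\|a_i\|\,r(\lambda)+\frac{r(\lambda)}{\lambda}\,v_0z_i. \tag{22}$$

In the last step we used $\langle\xi,\log_yx\rangle\ge0$ and $d(u_i,x)\le v_0z_i$.

By Lemma 1(iii), $\lambda\mapsto\lambda r(\lambda)$ is an increasing bijection of $(0,\infty)$. We choose $\lambda=\tau_i$ in (22), where

$$\tau_i\,r(\tau_i)=v_0z_i^{2+\theta}.$$

Put $t_i=r(\tau_i)/z_i$. A direct computation shows that

$$v_0z_i^\theta\,\frac{r(\tau_i)}{\tau_i}=t_i^2=v_0^{2-q}\alpha(\tau_i)^q. \tag{23}$$

For the present weight, $cz_i^\theta/i\le m_i\le Cz_i^\theta/i$ and $m_1+\dots+m_i\ge cz_i^\theta$. Hence Lemma 3(iv) gives

$$\sum_{i\ge1}\frac{(z_i^\theta\|a_i\|)^2}{i}\le Cv_0^2.$$

Let $S=\sum_{i\ge1}t_i^2/i$. From (21)–(23) and the Cauchy–Schwarz inequality,

$$v_0^2\le C\sum_{i\ge1}\frac{z_i^\theta\|a_i\|\,t_i+t_i^2}{i}\le C\big(v_0\sqrt S+S\big).$$

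Thus $v_0^2\le CS$. By (23), this means that $v_0^q\le C\sum_i\alpha(\tau_i)^q/i$.

It remains to compare the last sum with an integral. Lemma 1(iii) and the definition of $\tau_i$ give

$$1+\frac1i\le\frac{\tau_{i+1}}{\tau_i}\le2^{2+\theta}.$$

Since $r$ is nondecreasing, $\alpha\ge c\,\alpha(\tau_i)$ on $[\tau_i,\tau_{i+1}]$. Hence

$$\frac{\alpha(\tau_i)^q}{i}\le C\int_{\tau_i}^{\tau_{i+1}}\alpha^q\,\frac{d\lambda}{\lambda}.$$

Summing over $i$, we obtain $v_0\le C[x]_{s,q}$. □

The next theorem shows that neither exponent can be improved. The proof starts from a curve whose coordinates come to rest one after another. We then prescribe further points of the graph, away from this curve. They alter the resolvent but leave the curve a solution.

**Theorem 4** *Let $0<s<1$. On $\ell^2$ there exist*

(i) *a maximal monotone operator $A$ with a zero such that $0\notin\mathcal D(A^s)$, although $0\in\mathcal B_{s,q}$ for every $q>2/(1+s)$;*

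(ii) *a maximal monotone operator $A$ with a zero such that $0\in\mathcal D(A^s)$, although $0\notin\mathcal B_{s,q}$ for every $q<2/s$.*

*Proof* Let $(e_j)_{j\ge0}$ be the standard basis. Fix $\kappa\ge4$ with $\kappa^\theta\ge8$. Let $\beta_0=1$ and $\beta_j/2\le\beta_{j+1}\le\beta_j$; the sequence will be specified below. Put

$$\sigma_j=\kappa^{-j},\qquad b_j=\beta_j\sigma_j^{-\theta},\qquad\lambda_j=\frac{\sigma_j}{b_j}=\frac{\sigma_j^{1/s}}{\beta_j}.$$

Then $b_{j+1}\ge4b_j$, $\ \sum_{j\le k}\beta_jb_j\le2\beta_kb_k$, and $c\lambda_j\le\lambda_{j+1}\le\lambda_j/16$. For $z>0$ define

$$U_j(z)=\beta_j\int_0^z\big(1-(t/\sigma_j)^\theta\big)_+\,dt,\qquad u(z)=\sum_jU_j(z)e_j,\qquad a(z)=-\sum_{j:\,\sigma_j>z}b_je_j.$$

We have $u(0+)=0$ and $u''=ma$ almost everywhere. For $z\ge1$, the curve $u$ is constant and $a=0$. Moreover,

$$0\le U_j(z)\le\beta_j\min\{z,\sigma_j\},\qquad U_0(z)\ge(1-s)\min\{z,1\},$$

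where the last inequality holds because $U_0$ is concave and $U_0(1)=1-s$.

All coordinates of $u$ and $a$ are nondecreasing, so the set $G=\{(u(z),a(z)):z>0\}$ is monotone. Let $A$ be any maximal monotone operator whose graph contains $G$. Then $0\in A(u(1))$, so $A$ satisfies (H). By Proposition 2, $u$ is the solution with initial value $x=0$, and Theorem 2 gives

$$|A^s0|^2=\sum_j\beta_j^2. \tag{24}$$

Let $p_k=\sum_{j>k}\beta_j\sigma_je_j$, so that $\|p_k\|\le\beta_k\sigma_k/3$. Let $\gamma_k=2\beta_kb_k/(1-s)$. The coordinates with $j>k$ contribute nonnegative terms to $\langle a(z),u(z)-p_k\rangle$. Hence

$$\langle a(z),u(z)-p_k\rangle\ge-\min\{z,1\}\sum_{j\le k}\beta_jb_j\ge-\gamma_kU_0(z). \tag{25}$$

(i) Take $\beta_j=(j+1)^{-1/2}$, and add to $G$ the pairs $(p_k,-\gamma_ke_0)$ for $k\ge0$. By (25), each of them is monotonically related to $G$. They are monotonically related to one another because every $p_k$ is orthogonal to $e_0$. Let $A$ be a maximal monotone extension of the resulting set. By (24), $0\notin\mathcal D(A^s)$.

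On the other hand, Lemma 1 gives

$$r(\lambda)\le2\|p_k\|+\lambda\gamma_k\le C\beta_k\sigma_k,\qquad\lambda\le\lambda_k.$$

So $\alpha\le C\beta_k^{1+s}$ on $[\lambda_{k+1},\lambda_k]$, and these intervals have bounded measure with respect to $d\lambda/\lambda$. For $\lambda\ge\lambda_0=1$ we have $\alpha(\lambda)\le2\|u(1)\|\lambda^{-s}$. Since $\sum_k\beta_k^{(1+s)q}<\infty$ whenever $q>2/(1+s)$, assertion (i) follows.

(ii) Take $\beta_j=(j+1)^{-1/2}/\log(j+\mathrm e)$. For those $k$ with $\beta_k\le(1-s)/16$, put

$$\delta_k=\frac{(1-s)\sigma_k}{4},\qquad y_k=p_k+\delta_k(e_0+e_k),\qquad\xi_k=-\frac{b_k}{4}(e_0+e_k).$$

For these $k$ we have $\gamma_k\le b_k/8$. By (25),

$$\langle a(z)-\xi_k,\,u(z)-y_k\rangle\ge\delta_kb_k\mathbf 1_{\{z<\sigma_k\}}+\frac{b_k}{8}\big(U_0(z)-4\delta_k\big).$$

The right-hand side is positive if $z<\sigma_k$. If $z\ge\sigma_k$, it is nonnegative because $U_0(z)\ge4\delta_k$. Furthermore, for $l>k$,

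$$4\langle\xi_l-\xi_k,\,y_l-y_k\rangle\ge b_l(\delta_k-2\delta_l)-2b_k\delta_k\ge0.$$

Hence $G$ together with the pairs $(y_k,\xi_k)$ is monotone. Let $A$ be a maximal monotone extension of this set. By (24), $0\in\mathcal D(A^s)$.

Monotonicity at $y_k$ and $J_\lambda0$ gives

$$\frac{b_k\delta_k}{2}=-\langle\xi_k,y_k\rangle\le r(\lambda)\Big(\|\xi_k\|+\frac{\|y_k\|}{\lambda}\Big).$$

Since $\|\xi_k\|\le b_k$ and $\|y_k\|\le\sigma_k$, we get $r(\lambda)\ge\delta_k/4$ for $\lambda\ge\lambda_k$. Thus $\alpha\ge c\beta_k^s$ on the disjoint intervals $[\lambda_k,2\lambda_k]$. Since $\sum_k\beta_k^{sq}=\infty$ whenever $q<2/s$, assertion (ii) follows. □

**Remark 2** Since $2/(1+s)<2<2/s$, each of the two inclusions in the linear identity $\mathcal D(A^s)=\mathcal B_{s,2}$ fails for some maximal monotone operator, whatever the value of $s$.

The same constructions can be carried out in $\mathbb R^{N+1}$ by keeping only the indices $j,k\le N$. In (i) we then have $p_N=0$, so that $r(\lambda)\le\lambda\gamma_N$. Letting $N\to\infty$ shows that the exponents in Theorem 3 cannot be improved on Hadamard manifolds if the constants are to be independent of the dimension. We do not determine the optimal exponents on a fixed manifold.

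We finish with convex minimization. In this case the classical description of the domain of the square root [6, 7] remains valid in every Hadamard space.

**Example 1** Let $f:X\to(-\infty,\infty]$ be convex and lower semicontinuous, and suppose that it attains its minimum value $0$. Let $A=\partial f$, where

$$\partial f(y)=\{\xi\in T_yX:f(p)\ge f(y)+\langle\xi,\log_yp\rangle,\ \forall\,p\in X\}.$$

By [10, Section 3.1], $A$ satisfies (H), its resolvents are the proximal mappings of $f$, and $\overline{\mathcal D(A)}=\overline{\mathcal D(f)}$. We claim that

$$|A^{1/2}x|^2=2f(x)=\int_0^\infty\|A_\lambda x\|^2\,d\lambda,\qquad\forall\,x\in X.$$

The second equality is known. Indeed, the Moreau–Yosida envelope of $f$ at $x$ decreases from $f(x)$ to $0$ as $\lambda$ runs through $(0,\infty)$, with derivative $-\frac12\|A_\lambda x\|^2$; see [2, Section 3.1].

For the first equality we may assume that $x\in\overline{\mathcal D(A)}$, since otherwise both sides are infinite. Here $m_i=h$ and $h\pi_i^\pm\le f(u_{i\pm1})-f(u_i)$. So (10) and Lemma 3(ii) give

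$$2\big(f(u_i)-f(u_{i+1})\big)\le v_{i-1}^2-v_i^2\le2\big(f(u_{i-1})-f(u_i)\big).$$

As $i\to\infty$, Lemma 3 shows that $v_i\to0$ and $f(u_i)\le R\|a_i\|\to0$. Summing over $i>n$, we obtain

$$2f(u_{n+1})\le v_n^2\le2f(u_n).$$

The right-hand inequality with $n=0$ gives $\operatorname{Lip}(u_x)^2\le2f(x)$. The left-hand inequality and lower semicontinuity give $2f(u_x(z))\le\operatorname{Lip}(u_x)^2$ for $z>0$. Letting $z\to0$ and using (19) proves the claim. In particular,

$$\widehat{\mathcal D}\big((\partial f)^{1/2}\big)=\mathcal D(f)=\mathcal B_{1/2,2}.$$
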